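# Inclusion monotonicity versus robustness for fuzzy set-valued weighted mean estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract** Fuzzy M-estimators of location, including the Tukey biweight ones, are weighted means of the sample with data-dependent weights. This paper asks whether such a mean can be robust and also inclusion monotone, so that enlarging the observations enlarges the estimate. Among monotone weighted means that are equivariant under translations by data of the given shape, the highest finite sample breakdown point is $\lceil n/2\rceil/n$ for intervals, $\lceil n/4\rceil/n$ for triangular fuzzy numbers, and $1/n$ for trapezoidal fuzzy numbers or general fuzzy sets. The last value needs no equivariance. For general fuzzy sets, a weighted mean that resists $m<n/2$ outliers at every sample has a worst-case violation of inclusion of at least $m/(n-m)$, relative to the range of the corresponding endpoints. The impartial trimmed mean attains this bound, which is also the optimum for trapezoids when $m$ divides $n$. Finally, a stability result independent of $n$ is proved for symmetric weighted means and samples in the middle third of a bounded rating scale.

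**Key words:** random fuzzy set, robustness, location M-estimator, inclusion monotonicity, breakdown point

## 1 Introduction

Random fuzzy sets [12] model experiments with imprecise outcomes, and inclusion is the natural way to say that one outcome is a less precise version of another. The Aumann-type mean respects this relation: if some respondents widen their answers, the new mean contains the old one. However, one outlier is enough to ruin it.

Following Kim and Scott [10], Sinova *et al.* [14] introduced fuzzy M-estimators of location, and Sinova and Van Aelst [15] studied them for random fuzzy sets under Tukey's biweight loss. Their key tool is the Representer Theorem, which expresses the estimate as a weighted mean of the observations. This keeps the estimate inside every convex family containing the data, such as the trapezoids or the symmetric trapezoids. The impartial trimmed mean [4] is a weighted mean too. The 1-norm median [13] is robust and respects inclusion, but in general it is not a weighted mean.

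It seems not to have been asked whether some choice of loss function, tuning rule or weights provides all three properties. For real-valued data it does, since the median is a monotone weighted mean, although several other robust estimators are not monotone [17]. For fuzzy data the answer turns out to depend on the shape. For translation equivariant estimators, the asymptotic breakdown point can reach $1/2$ for intervals, $1/4$ for triangles and only $0$ for trapezoids.

The closest earlier result is due to Gagolewski *et al.* [8]. They proved that idempotent, componentwise monotone and orthogonally equivariant functions of multidimensional data are weighted centroids. Other characterizations of fixed-weight means assume that each variable is aggregated separately, as in Aczél *et al.* [1] and Endriss *et al.* [7], or that monotone operators are preserved, as in Boudou *et al.* [3]. The contrast between the plane and higher dimensions for coordinatewise medians is also known in location theory [11]. Here neither orthogonal equivariance nor separate aggregation is assumed, and the data are confined to the cone of fuzzy sets. Moreover, the incompatibility is quantified by sharp constants.

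In Section 2, weighted mean estimators and their inclusion defect are introduced. In Section 3, the monotone ones are studied and their highest breakdown point is derived. Section 4 deals with approximate monotonicity. The behaviour of Tukey M-estimators is illustrated in Section 5, and Section 6 closes with some open questions.

## 2 Weighted mean estimators of location for random fuzzy sets

Let $\mathcal F=\mathcal F_c^*(\mathbb R^p)$ be the space of fuzzy sets $U$ with bounded support whose levels $U_\alpha$, $\alpha\in(0,1]$, are non-empty, compact and convex. The closure of the support is $U_0$, and $U_1$ is the core. The support function
$$s_U(\alpha,e)=\max_{t\in U_\alpha}\langle t,e\rangle,\qquad \alpha\in[0,1],\ \|e\|=1,$$
is additive and positively homogeneous in $U$. Furthermore, $U\subset V$ if and only if $s_U\le s_V$.

For $p=1$, $\mathrm{Tra}(a_1,a_2,a_3,a_4)$ is the trapezoid with support $[a_1,a_4]$ and core $[a_2,a_3]$. The classes of intervals, triangles and trapezoids are denoted by $\mathcal I$, $\mathcal T_3$ and $\mathcal T_4$. For a fuzzy number $V$ and a unit vector $e\in\mathbb R^p$, $Ve$ is the copy of $V$ on the line spanned by $e$. The crisp ball with center $0$ and radius $R$ is $B_R$.

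The metric is the mid/spr-based distance [16] with parameter $\theta>0$,
$$D(U,V)^2=\int_0^1\!\!\int\big[(\mathrm{mid}_U-\mathrm{mid}_V)^2+\theta(\mathrm{spr}_U-\mathrm{spr}_V)^2\big]\,d\sigma(e)\,d\alpha .$$
Here mid and spr are the odd and even parts of $s(\alpha,\cdot)$, and $\sigma$ is the uniform probability on the unit sphere. On $\mathcal T_4$, $D$ is equivalent to the Euclidean distance between the four parameters.

Fix $n\ge2$. For samples $x=(x_1,\dots,x_n)$ and $y$, write $x\subset y$ if $x_i\subset y_i$ for all $i$. Let $s_x(\alpha,e)\in\mathbb R^n$ have entries $s_{x_i}(\alpha,e)$. Real numbers are identified with constant vectors, and $\mathbf 1_S$ is the indicator vector of an index set $S$.

**Definition 1.** Let $\mathcal C$ be one of $\mathcal I,\mathcal T_3,\mathcal T_4,\mathcal F$. A **weighted mean estimator** on $\mathcal C$ is a map
$$T(x)=\sum_{i=1}^n\omega_i(x)\,x_i,\qquad x\in\mathcal C^n,$$
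where the probability vector $\omega(x)$ depends on $x$ in an arbitrary way. It is

- *inclusion monotone* if $x\subset y$ implies $T(x)\subset T(y)$,
- *translation equivariant* if $T(x_1+U,\dots,x_n+U)=T(x)+U$ for every $U\in\mathcal C$,
- *symmetric* if it is invariant under permutations of the sample.

Thus $s_{T(x)}(\alpha,e)=\omega(x)\cdot s_x(\alpha,e)$. The total weight of $S$ is written $\omega_S(x)$. By the Representer Theorem [14, 15], the definition covers the Huber, Hampel and Tukey M-estimators, with fixed or data-driven tuning parameters and any choice among tied minimizers.

The finite sample breakdown point $\mathrm{fsbp}(T,x)$ [6] is the smallest $k/n$ such that replacing $k$ observations by elements of $\mathcal C$ can move the estimate arbitrarily far in $D$. The estimator *resists $m$ outliers* if $\mathrm{fsbp}(T,x)>m/n$ for every $x$.

**Definition 2.** The **inclusion defect** $\delta(T)$ is the smallest $\delta\ge0$ such that
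$$s_{T(x)}(\alpha,e)-s_{T(y)}(\alpha,e)\le\delta\,\Big(\max_i s_{x_i}(\alpha,e)-\min_i s_{x_i}(\alpha,e)\Big)$$
for all $x\subset y$ and all $(\alpha,e)$.

For $p=1$, the defect measures how far an endpoint of the estimate can retreat, relative to the range of that endpoint in the sample. Every weighted mean estimator has $\delta(T)\le1$, and $\delta(T)=0$ means that $T$ is inclusion monotone.

Say that $x$ *displays* $u\in\mathbb R^n$ *in direction $e$ with amplitude $h>0$* if $s_x(\alpha,e)=K+hu$ for some level $\alpha$ and some constant $K$. In that case $\omega(x)\cdot u$ can be read from $T(x)$. The next lemma carries this information from one sample to another.

**Lemma 1.** *Let $T$ be a weighted mean estimator on $\mathcal T_4$ or $\mathcal F$, and let $x\subset y$. Assume that $s_{T(x')}\le s_{T(y')}+\Delta$ whenever $x'\subset y'\subset y$. If $x$ displays $u$ in direction $e$ with amplitude $h$, and $y$ displays $u$ in direction $-e$ with amplitude $h'$, then*
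$$\omega(y)\cdot u\ \ge\ \omega(x)\cdot u-\Delta/h-\Delta/h'.$$

*Proof.* Define a sample $z$ by
$$(z_i)_\alpha=(y_i)_\alpha\cap\{t:\langle t,e\rangle\le s_{x_i}(\alpha,e)\},\qquad\alpha\in(0,1].$$
These are the levels of a fuzzy set, which is trapezoidal if $x_i$ and $y_i$ are. Moreover, $x\subset z\subset y$ and $s_z(\cdot,e)=s_x(\cdot,e)$. A point of $(y_i)_\alpha$ minimizing $\langle\cdot,e\rangle$ belongs to $(z_i)_\alpha$, so $s_z(\cdot,-e)=s_y(\cdot,-e)$.

Comparing $x$ with $z$ in direction $e$ gives $\omega(z)\cdot u\ge\omega(x)\cdot u-\Delta/h$. Comparing $z$ with $y$ in direction $-e$ gives $\omega(y)\cdot u\ge\omega(z)\cdot u-\Delta/h'$. ∎

## 3 Specific properties of inclusion monotone weighted mean estimators

For trapezoidal or general data, monotonicity essentially forces the weights to be fixed.

**Theorem 1.** *Let $T$ be an inclusion monotone weighted mean estimator on $\mathcal T_4$ or $\mathcal F$. Then there is a probability vector $w$, not depending on the sample, such that for every $x$:*

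- *$T(x)\subset\sum_iw_ix_i$, and both fuzzy sets have the same core,*
- *$T(x)=\sum_iw_ix_i$ if all the cores of the sample have non-empty interior, or if $T$ is translation equivariant,*
- *$\mathrm{fsbp}(T,x)=1/n$.*

*If $T$ is symmetric, then $\sum_iw_ix_i$ is the Aumann-type sample mean.*

*Proof.* Let $f_e(u)$ be the supremum of $\omega(x)\cdot u$ over the samples $x$ that display $u$ in direction $e$. Any such $x$ is contained in the sample $y_i=B_{R+u_i}$ for large $R$, and $y$ displays $u$ in every direction. Lemma 1 with $\Delta=0$ gives $\omega(x)\cdot u\le\omega(y)\cdot u\le f_{e'}(u)$ for every $e'$. Hence $f_e=f$ does not depend on $e$.

Now let $u+v+t=0$ in $\mathbb R^n$. Take samples $x^1$ and $x^2$ displaying $u$ and $v$, respectively, in direction $e$. Take $x^3$ displaying $t$ in direction $-e$. For large $R$, the sample
$$y_i=\mathrm{Tra}(-2R-v_i,\,-R-u_i,\,R+t_i,\,R+t_i)\,e+B_R$$
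contains all three. It displays $u$ and $v$ in direction $-e$, and $t$ in direction $e$. By Lemma 1 and the definition of $f$,
$$\omega(x^1)\cdot u+\omega(x^2)\cdot v+\omega(x^3)\cdot t\le\omega(y)\cdot(u+v+t)=0\le f(u)+f(v)+f(t).$$
Taking suprema gives $f(u)+f(v)+f(-u-v)=0$. Therefore $f(0)=0$, and $f$ is odd and additive. Since $\min u\le f(u)\le\max u$, it follows that $f(u)=w\cdot u$ for a probability vector $w$. Every $x$ displays $s_x(\alpha,e)$ in direction $e$, so $s_{T(x)}\le w\cdot s_x$. This is the stated inclusion.

For a sample of crisp points, both sides of the inclusion are points, and hence they are equal. In particular, $w$ is uniform if $T$ is symmetric. Given $x$ and $e$, choose a point maximizing $\langle\cdot,e\rangle$ in each core. Comparing this crisp sample with $x$ gives $s_{T(x)}(1,e)\ge w\cdot s_x(1,e)$, so the cores coincide.

Suppose next that the cores have non-empty interior. Fix $e$, and take $\alpha=0$ for $\mathcal T_4$ or any $\alpha\in(0,1)$ for $\mathcal F$. It suffices to prove equality at these levels. Put $u=s_x(\alpha,e)$ and $K=\max u$. For small $\eta>0$, the core of $x_i$ contains a segment $C_i$ parallel to $e$ of length $\eta(K-u_i)$.

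Let $x_i'\subset x_i$ have core $C_i$ and the same $\alpha$-level as $x_i$. In $\mathcal T_4$, this means keeping the support. In $\mathcal F$, keep all levels up to $\alpha$ and use $C_i$ above them. The quantity
$$s_U(1,e)+s_U(1,-e)+\eta\,s_U(\alpha,e)$$
equals $\eta K$ for each $U=x'_i$, and hence for both $T(x')$ and $\sum_iw_ix_i'$. The former is contained in the latter, so each of the three terms agrees. Consequently, $s_{T(x)}(\alpha,e)\ge s_{T(x')}(\alpha,e)=w\cdot u$, as required.

If $T$ is translation equivariant, apply this case to the sample $(x_i+B_1)_i$ and cancel $B_1$.

Finally, choose $i$ with $w_i>0$ and replace $x_i$ by the crisp point $Me$. The inclusion keeps the support of the estimate within a bounded distance of $w_iMe$. Letting $M\to\infty$ proves that $\mathrm{fsbp}(T,x)=1/n$. ∎

The equality in Theorem 1 does need some condition. On $\mathcal T_4$, take the smallest observation when all observations have the form $\mathrm{Tra}(0,0,0,a)$, and take the sample mean otherwise. This estimator is symmetric and inclusion monotone.

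Simpler shapes behave differently. The following lemma provides the estimators.

**Lemma 2.** *Let $W$ be a compact convex set of probability vectors in $\mathbb R^n$. For $|S|=m$, put $W_S=\{\omega\in W:\omega_i=0\text{ for }i\in S\}$, and assume that $W_S\cap W_{S'}\ne\emptyset$ for all $S,S'$. Let $g(u)$ be the midpoint of*
$$J(u)=\bigcap_{|S|=m}\{\omega\cdot u:\omega\in W_S\}.$$
*Then $g$ is well defined and:*

1. *$g(\lambda u+K)=\lambda g(u)+K$ for all $\lambda,K\in\mathbb R$;*
2. *$g(u)\le g(v)$ whenever $\omega\cdot u\le\omega\cdot v$ for all $\omega\in W$;*
3. *$\min_{i\notin S}u_i\le g(u)\le\max_{i\notin S}u_i$ whenever $|S|=m$;*
4. *for all $u,v$ there is a single $\omega\in W$ with $g(u)=\omega\cdot u$ and $g(v)=\omega\cdot v$.*

*Proof.* Pairwise intersecting compact intervals have a common point. Thus $J(u)$ is the non-empty interval with endpoints $\max_S\min_{W_S}\omega\cdot u$ and $\min_S\max_{W_S}\omega\cdot u$. Properties 1–3 follow.

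If property 4 failed, separation in the plane would give $\lambda,\mu$ such that
$$\lambda g(u)+\mu g(v)>K:=\max_{\omega\in W}\omega\cdot(\lambda u+\mu v).$$
However, $\omega\cdot(\mu v)\le\omega\cdot(K-\lambda u)$ on $W$. Properties 1 and 2 then give $\mu g(v)\le K-\lambda g(u)$, a contradiction. ∎

**Theorem 2.** *Among the translation equivariant, inclusion monotone weighted mean estimators on $\mathcal C$, the highest value of $\min_x\mathrm{fsbp}(T,x)$ is*
$$\frac1n\Big\lceil\frac n2\Big\rceil\ \text{ for }\mathcal I,\qquad\frac1n\Big\lceil\frac n4\Big\rceil\ \text{ for }\mathcal T_3,\qquad\frac1n\ \text{ for }\mathcal T_4\text{ and }\mathcal F.$$
*In each case it is attained by a symmetric and scale equivariant estimator.*

*Proof.* The last value follows from Theorem 1, and it is attained by the sample mean.

*Intervals.* Apply Lemma 2 with $m=\lceil n/2\rceil-1$ and $W$ the whole simplex, so that $g$ is the usual median. Applying $g$ to both endpoints gives the 1-norm median. It is a weighted mean by property 4, and the other requirements follow from properties 1–3.

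The upper bound is the classical one. Shifting $\lceil n/2\rceil$ observations by $M$, or the remaining ones by $-M$, gives two samples that are translates of each other. Their estimates are at distance $M$, so they cannot both stay bounded.

*Triangles: construction.* Describe a sample by its vector of modes $b$ and its vectors of left and right leg lengths $l,r\ge0$. A sample is enlarged exactly by keeping $b$ and increasing $l$ and $r$.

Put $m=\lceil n/4\rceil-1$, let $\beta$ be the median of $b$, and let $W$ consist of the probability vectors with $\omega\cdot b=\beta$. Since $n\ge4m+1$, at least $2m+1$ modes are $\le\beta$ and at least $2m+1$ are $\ge\beta$. Hence $\beta$ remains in the convex hull of the modes after any $2m$ of them are deleted, and Lemma 2 applies. Define
$$T^\triangle(x)=\mathrm{Tra}\big(\beta-g(l),\,\beta,\,\beta,\,\beta+g(r)\big).$$

This is a weighted mean by property 4, and it is clearly symmetric. Enlarging the sample leaves $W$ unchanged, so it is monotone by property 2. Translations and non-zero rescalings also leave $W$ unchanged, so it is equivariant by property 1. If $m$ observations are replaced, $\beta$ stays bounded, and so do the legs by property 3.

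*Triangles: upper bound.* Let $T$ be translation equivariant and monotone, and put $m=\lceil n/4\rceil$. Suppose that $\mathrm{fsbp}(T,x^0)>m/n$ at a sample $x^0=(b,l^0,r^0)$ with distinct modes. Keep $b$ fixed. Every sample $(b,l,r)$ contains $(b,0,0)$, so the mode $\beta$ of its estimate does not depend on $(l,r)$.

The left leg of $T(b,l,r)$ lies between those of $T(b,l,0)$ and $T(b,l,\max r)$. These two legs are equal, by translation by $\mathrm{Tra}(0,0,0,\max r)$. Hence the left leg is a non-decreasing function $F(l)$ of $l$ alone. Likewise, the right leg is a non-decreasing function $G(r)$.

The sets $\{i:b_i\le\beta\}$ and $\{i:b_i\ge\beta\}$ have total size at most $n+1\le4m+1$. One of them, say the first, is therefore a union $S\cup S'$ with $|S|,|S'|\le m$. For the sample $x^M=(b,M\mathbf 1_S,M\mathbf 1_{S'})$,
$$M\omega_S(x^M)=F(M\mathbf 1_S)\le F(l^0+M\mathbf 1_S),\qquad M\omega_{S'}(x^M)=G(M\mathbf 1_{S'})\le G(r^0+M\mathbf 1_{S'}).$$
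Each right-hand side comes from replacing at most $m$ observations of $x^0$, so it is bounded in $M$. Thus the total weight of the modes $\le\beta$ tends to $0$. This contradicts $\omega(x^M)\cdot b=\beta$ for large $M$. ∎

Geometrically, $J(l)$ is the vertical section, at the median mode, of the halfspace depth region [5] of order $m+1$ of the points $(b_i,l_i)$.

## 4 Approximate inclusion monotonicity

Since exact monotonicity is out of reach for robust weighted means of trapezoids, the smallest possible defect is now studied.

The *impartial trimmed mean* [4] is the average $\bar x_I$ over a set $I$ of $n-m$ indices minimizing $\sum_{i\in I}D(x_i,\bar x_I)^2$. In case of ties, the corresponding means are averaged.

**Theorem 3.** *Let $1\le m<n/2$, and let $T$ be a weighted mean estimator that resists $m$ outliers.*

- *On $\mathcal F$, $\ \delta(T)\ge \dfrac{m}{n-m}$.*
- *On $\mathcal T_4$, $\ \delta(T)\ge\dfrac1{\lceil n/m\rceil-1}$, which equals $\dfrac m{n-m}$ when $m$ divides $n$.*

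*On both classes, the impartial trimmed mean resists $m$ outliers and has defect at most $m/(n-m)$. Hence it is optimal on $\mathcal F$, and also on $\mathcal T_4$ when $m$ divides $n$.*

*Proof.* If $m$ observations are replaced, the trimmed sum of squares stays bounded, because the untouched observations form a candidate set. Every optimal set contains an untouched observation, so the trimmed mean stays bounded.

Its weights never exceed $1/(n-m)$. Therefore
$$\sum_i\big(\omega_i(x)-\omega_i(y)\big)_+\le\sum_i\Big(\frac1{n-m}-\omega_i(y)\Big)=\frac m{n-m}.$$
If $x\subset y$, then $s_{T(x)}-s_{T(y)}\le(\omega(x)-\omega(y))\cdot s_x$. The bound on the defect follows.

For the lower bounds, fix $\varepsilon>0$ and a unit vector $e$, with $e=1$ if $p=1$. Let $V=\mathrm{Tra}(-1,0,0,0)\,e$. To *stretch* a sample $x$ on a set $S$ with $|S|\le m$ is to add $MV$ to the observations in $S$. This enlarges the sample, but changes neither the cores nor $s_x(\cdot,e)$. The new estimate is $\sum_i\omega_ix_i+M\omega_SV$, and it must stay bounded as $M\to\infty$. Thus $M$ can be chosen so that $\omega_S<\varepsilon$, and this choice is made below.

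*The class $\mathcal F$.* List all sets of $m$ indices as $A_1,\dots,A_N$. Let $z_i$ have levels $[0,q_i(\alpha)]\,e$, where
$$q_i(j/N)=N-j+\mathbf 1_{A_j}(i),\qquad j=1,\dots,N,$$
and $q_i$ is linear between these points and constant on $[0,1/N]$. Each $q_i$ is non-negative and non-increasing, so $z_i\in\mathcal F$.

Obtain $x$ by stretching $z$ on $A_1$. The $m$ largest weights of $x$ outside $A_1$ are indexed by some $A_j$, and
$$\omega_{A_j}(x)\ge(1-\varepsilon)\frac m{n-m}.$$
Obtain $y\supset x$ by stretching $x$ on $A_j$. Both samples have the support vector $N-j+\mathbf 1_{A_j}$ at $(j/N,e)$, and its range is $1$. Hence
$$\delta(T)\ge\omega_{A_j}(x)-\omega_{A_j}(y)\ge(1-\varepsilon)\frac m{n-m}-\varepsilon .$$
Now let $\varepsilon\to0$.

*The class $\mathcal T_4$.* Put $N=\lceil n/m\rceil$ and $e_j=(-1)^j$. Choose sets $\{1,\dots,n\}=A_0\supset A_1\supset\dots\supset A_N=\emptyset$ with $|A_j\setminus A_{j+1}|\le m$. Samples $x^0\subset\dots\subset x^{N-1}$ are built recursively. The cores of $x^j$ are given by
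$$s_{x^j}(1,e_j)=j+\mathbf 1_{A_j},\qquad s_{x^j}(1,e_{j+1})=j+1+\mathbf 1_{A_{j+1}},$$
and they increase with $j$. Give all observations of $x^j$ a common support containing these cores and all previous supports. Then stretch the sample on $A_j\setminus A_{j+1}$.

The samples $x^j$ and $x^{j+1}$ have the same support vector at $(1,e_{j+1})$. Consequently,
$$\omega_{A_{j+1}}(x^{j+1})\ge\omega_{A_{j+1}}(x^j)-\delta(T)\ge\omega_{A_j}(x^j)-\varepsilon-\delta(T).$$
Since $\omega_{A_0}(x^0)=1$ and $\omega_{A_{N-1}}(x^{N-1})<\varepsilon$, summing gives $(N-1)(\delta(T)+\varepsilon)>1-\varepsilon$. Let $\varepsilon\to0$. ∎

In particular, for $n\ge3$, a weighted mean estimator on $\mathcal F$ with breakdown point $\lceil n/2\rceil/n$ at every sample has defect at least $(n-2)/(n+2)$. This is asymptotically the largest defect that any weighted mean can have.

On $\mathcal T_4$, the value $m/(n-m)$ is not optimal for every $m$. Consider the center of gravity of the convex hull, in $\mathbb R^4$, of the observations in one optimal trimming set. It resists $m$ outliers, because all those observations stay within a bounded distance of an untouched one.

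By the Minkowski–Radon inequality [2], the value of a linear functional at the center of gravity of a convex body of dimension at most $4$ is at least one fifth of its range away from both extremes. The sets retained for $x$ and for $y\supset x$ share an index $k$. With $u=s_x(\alpha,e)$, this gives
$$s_{T(x)}(\alpha,e)\le\tfrac45\max u+\tfrac15u_k,\qquad s_{T(y)}(\alpha,e)\ge\tfrac45\min u+\tfrac15u_k .$$
Thus $\delta(T)\le4/5$ for every $m<n/2$.

The proof of Theorem 3 uses very large supports, whereas answers on a fuzzy rating scale lie in a bounded referential. The conflict persists there in absolute terms. After an affine change of units, the referential is $[-3,3]$. The proof adapts the doubling argument of Hyers [9].

**Theorem 4.** *Let $T$ be a symmetric weighted mean estimator for the trapezoids, or for all the fuzzy numbers, supported in $[-3,3]$. Assume that*
$$T(x)\subset T(y)+[-\Delta,\Delta]\qquad\text{whenever }x\subset y.$$
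*Then every sample $x$ supported in $[-1,1]$, with Aumann-type mean $\bar x$, satisfies*
$$T(x)\subset\bar x+[-37\Delta,37\Delta].$$
*In particular, $|T(x)-\bar x|\le37\Delta$ if these observations are crisp, whatever the sample size.*

*Proof.* Fix $\alpha$. By reflection, it suffices to consider the direction $+1$. Write $s_x(\alpha,1)=-1+2u^0$ with $u^0\in[0,1]^n$. Put $x^0=x$, $h_0=2$ and $R_0=1$, and for $j\ge1$ put
$$h_j=\tfrac12\big(\tfrac23\big)^j,\qquad R_j=R_{j-1}+2h_j<3.$$

Suppose that $x^j$ is supported in $[-R_j,R_j]$ and displays $u^j\in[0,1]^n$ in direction $+1$ with amplitude $h_j$. Let $v^j$ be a rearrangement of $u^j$ in the opposite order, and let $\mu_j$ be the median of $u^j$. For each $i$, one of $u^j_i,v^j_i$ lies in $[0,\mu_j]$ and the other in $[\mu_j,1]$. Hence
$$u^{j+1}:=u^j+v^j-\mu_j\in[0,1]^n.$$
With $R=R_j$ and $h=h_{j+1}$, define
$$x_i^{j+1}=\mathrm{Tra}\big(-R-h-hv_i^j,\ -R-hu^j_i,\ R+hu_i^{j+1},\ R+hu_i^{j+1}\big).$$
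This sample is supported in $[-R_{j+1},R_{j+1}]$ and contains every permutation of $x^j$. With amplitude $h_{j+1}$, it displays $u^{j+1}$ in direction $+1$, and both $u^j$ and $v^j$ in direction $-1$.

Let $\eta_j=\omega(x^j)\cdot u^j-\bar u^j$, where $\bar u^j$ is the arithmetic mean of the entries of $u^j$. A permutation $\hat x^j$ of $x^j$ displays $v^j$, and symmetry gives $\omega(\hat x^j)\cdot v^j=\omega(x^j)\cdot u^j$. The proof of Lemma 1 only uses samples contained in the larger one, so it applies to $x^j\subset x^{j+1}$ and to $\hat x^j\subset x^{j+1}$. Adding the two inequalities yields
$$\eta_{j+1}\ge2\big(\eta_j-\Delta/h_j-\Delta/h_{j+1}\big).$$
Since $\eta_j\le1$ for all $j$, iteration gives
$$\eta_0\le\Delta\sum_{j\ge0}2^{-j}\Big(\frac1{h_j}+\frac1{h_{j+1}}\Big)=\Delta\Big(\frac12+6\sum_{j\ge1}\big(\tfrac34\big)^j\Big)=\frac{37}2\Delta .$$
Finally, $s_{T(x)}(\alpha,1)-s_{\bar x}(\alpha,1)=2\eta_0$. ∎

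For instance, a symmetric weighted mean that returns $-1$ for $n-m$ answers equal to $-1$ and $m$ answers equal to $1$ must have $\Delta\ge2m/(37n)$.

## 5 Illustrative examples

Two small examples on the scale $[0,10]$ show how Tukey M-estimators violate inclusion. Take $\theta=1/3$, and write $\mathrm{Tri}(a_1,a_2,a_3)=\mathrm{Tra}(a_1,a_2,a_2,a_3)$. With $k(s)=(1-s^2)_+^3$ and tuning parameter $c$, the estimate is a maximizer $U$ of $\sum_ik(D(x_i,U)/c)$.

**Example 1.** Three respondents answer $\mathrm{Tri}(1,2,3)$ and two answer $\mathrm{Tri}(7,8,9)$. Two of the first three then widen their answers to $\mathrm{Tri}(1,2,6)$ and $\mathrm{Tri}(1,2,9)$.

In both samples, distinct answers are at distance at least $1$. For $c\le1/2$, the Tukey estimate is therefore the most frequent answer. It jumps from $\mathrm{Tri}(1,2,3)$ to $\mathrm{Tri}(7,8,9)$, whose support is disjoint from the first. Comparing the modes shows that the defect equals $1$. In contrast, $T^\triangle$ moves from $\mathrm{Tri}(1,2,3)$ to $\mathrm{Tri}(1,2,6)$.

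**Example 2.** Now let $c$ be the 85th percentile of the distances to the 1-norm median, following the percentile rule in [15]. Twenty respondents answer $\mathrm{Tri}(3-s_i,5,7+s_i)$. Fifteen have $s_i=0$, four have $s_i=-1$, and the last one widens the answer from $s_{20}=1/2$ to $s_{20}=2$.

Distances within this family are $|s-s'|/3$, and $c=1/3$ for both samples. The estimate belongs to the family, and its parameter maximizes
$$15k(s)+4k(s+1)+k(s-s_{20}).$$
The sum of the first two terms has its unique maximum, $15$, at $s=0$. Indeed, on $[-1,0)$ one has $4k(s+1)\le\frac{27}4s^2<15(1-k(s))$, and the claim is clear elsewhere.

For $s_{20}=1/2$, the last term is increasing up to $1/2$ and has a positive derivative at $0$, so every maximizer is positive. For $s_{20}=2$, the last term vanishes for $s\le1$, and the maximizer is $0$. Thus making one answer less precise makes the estimate strictly more precise.

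## 6 Concluding remarks

For trapezoidal or general fuzzy data, the weighted mean form given by the Representer Theorem cannot be combined with both robustness and inclusion monotonicity, whichever loss function or tuning rule is used. For triangular data the three properties are compatible, and under translation equivariance the best asymptotic breakdown point is $1/4$.

Three questions remain open: the optimal defect for trapezoids when $m$ does not divide $n$, the highest breakdown point for triangles when equivariance is only required under crisp translations, and the best constant in Theorem 4.
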